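# A CRYPTOGRAPHIC BARRIER TO OPTIMAL ADAPTIVITY FOR A HYPERBOLIC COEFFICIENT INVERSE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient of the equation $cu_{tt}=\Delta u$ in a square is sought from the boundary response to one plane step wave, known with an $L_2$ error $\delta$. Efficient mesh adaptation is shown to be far from optimal for this problem in the worst case, provided that pseudorandom functions of logarithmic depth exist. They exist if factoring Blum integers is hard. Under this assumption there is $\gamma>0$ such that, for every $\varepsilon>0$, no algorithm running in time polynomial in $1/\delta$ can always reach the residual $\delta^{1-\gamma}$ with $\delta^{-\gamma}$ linear elements. This holds even if the exact coefficient is a finite element function on a given shape regular mesh with $\delta^{-\varepsilon}$ elements. Under the subexponential form of the assumption, $\delta^{-\varepsilon}$ can be replaced with a power of $\log(1/\delta)$. Conditional obstructions to optimal convergence rates and to mesh independent relaxation follow. The main tool is unconditional: the boundary data of a small finite element medium can display the whole truth table of any shallow Boolean circuit.

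**Key words.** coefficient inverse problem, adaptivity, Tikhonov functional, relaxation property, computational complexity, paraxial approximation

**AMS subject classifications.** 35R30, 65M32, 65M50, 68Q17

## 1. Introduction

We prove a conditional lower bound for all polynomial time versions of the adaptive finite element method (adaptivity) for a hyperbolic Coefficient Inverse Problem (CIP). The domain, the observation time and the incident wave are fixed. The bound does not depend on the error indicator, the marking rule or the optimization method.

Our starting point is the work of Beilina, Klibanov and Kokurin [4]. There a first guess, supplied by the method of [2], is improved by minimizing the Tikhonov functional on locally refined meshes. That paper asks where one should refine and how much a refinement gains. Its main result is the relaxation property: under suitable conditions, a refinement reduces the distance to the regularized solution by a factor less than one; see also [3]. The constants in [4] depend on an ambient finite element space, and the elements are not counted.

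The purpose of local refinement, however, is to save elements. For elliptic forward problems, adaptivity achieves the best possible rate of convergence in terms of their number [6, 19]. This extends to strongly monotone nonlinear operators [7]. For an ill-posed problem the natural target is a residual comparable with the error in the data, see, e.g., [10]. One is thus led to the following question. *If a small mesh explains the data of a CIP, can an efficient method explain them on a mesh of comparable size?*

For the two dimensional CIP with a plane step wave we obtain three results.

**(1)** Let a Boolean function of $r$ bits have a width five permutation branching program of length $\ell\le2^r$. Then there is a coefficient on $O(r^2\ell)$ triangles whose data are, up to a small error, a known function plus the table of all $2^r$ values of the Boolean function (Theorem 6.1). This result is unconditional.

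**(2)** If pseudorandom functions of logarithmic depth exist, then the answer to the above question is negative. Every polynomial time method needs more than $\delta^{-\gamma}$ elements on some data for which $\delta^{-\varepsilon}$ suffice. Under subexponential security, a power of $\log(1/\delta)$ suffices for such data. This is the *main* result (Theorem 2.1). The same data can be fitted in polynomial time on a larger mesh, so the difficulty lies in saving elements.

**(3)** Under the same assumption, no polynomial time method is rate optimal on approximation classes of high order. Nor can such a method have the relaxation property uniformly over these meshes, even with a ratio $1-\delta^K$ and a first guess within $\delta$ of the exact coefficient (Corollaries 7.1 and 7.2).

These are worst case statements about deterministic errors in the data. They do not bound from below the error in the exact coefficient. Subsection 7.3 describes their scope.

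Local minima of least squares functionals are known to obstruct descent methods for wave problems [20], and other methods have been designed to avoid them. Recent examples are convexification for a single source in a model with finite differences in time [12], a globalized solver for discretized elliptic problems [8], and polynomial time estimators from interior data [22]. Exact optimization of a binary phase mask is NP-hard [15], owing to the discreteness of the unknowns. Here the unknowns are continuous, the residual may greatly exceed the noise level, and the method may choose its own mesh. We are not aware of a published lower bound of this kind for a CIP.

Several ideas are borrowed. Converting an efficient compression algorithm into an attack on a cryptographic primitive goes back to Kearns and Valiant [11] and to Razborov and Rudich [17]. We use Barrington's programs [1], Bennett's idea of undoing a computation [5], and Moore's use of the baker map to read digits [13]. Reif, Tygar and Yoshida [18] showed that ideal rays can compute. The parabolic approximation [21] and the propagation of wave packets [9] are classical. Our task is to carry out such a computation with the full wave equation and few linear elements, while keeping the program hidden at all frequencies and on the whole boundary.

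Section 2 states the problem and the main theorem. Section 3 contains estimates for the forward problem. Thin screens are built from finite elements in section 4 and are made to compute in section 5. Section 6 proves the encoding theorem, and section 7 derives the lower bounds.

## 2. The Coefficient Inverse Problem and the Main Result

### 2.1. The forward operator and the meshes

Points of the plane are denoted by $(z,y)$. Let $\Omega=(0,1)\times(-1/2,1/2)$. Fix an integer $T\ge2$ and put $S_T=\partial\Omega\times(0,T)$. Let $Z$ be the set of measurable functions $c$ with $1/2\le c\le2$ and $c=1$ outside $\Omega$. We write $b=c-1$.

For a profile $f$ vanishing for $t<0$, the solution of $cu_{tt}=\Delta u$ with the incident wave $f(t-z)$ is $u=f(t-z)+v_f$, where
$$c\,\partial_t^2v_f-\Delta v_f=-bf''(t-z)\ \text{ in }\mathbb R^2\times\mathbb R,\qquad v_f=0\ \text{ for }t<0. \tag{2.1}$$
Let $H$ be the Heaviside function. The forward operator is
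$$F(c)=v_H|_{S_T}.$$
Its time derivative is the response to an impulsive plane wave. Here $v_H$ is defined as the second time derivative of the finite energy solution with $f=t_+^2/2$. Norms of data are taken in $L_2(S_T)$, and a distribution outside this space has infinite norm. Note that $F(1)=0$.

The two diagonals divide $\Omega$ into four triangles. A *mesh* $\mathcal T$ is a conforming triangulation obtained from these by newest vertex bisection, which here means bisection of hypotenuses. All its triangles are right isosceles, and $|\mathcal T|$ is their number. Let $M(\mathcal T)$ be the set of continuous $c\in Z$ that are affine on each triangle of $\mathcal T$.

The output of a method may be more general. Let $Z_N$ consist of all $c\in Z$ that are affine on each triangle of some partition of $\Omega$ into at most $N$ triangles. Neither continuity nor shape regularity is required.

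Below $C$ denotes different positive constants depending at most on $T$.

### 2.2. Problem statement

Let $\gamma\in(0,1)$. An *instance* is a triple $(\delta,\mathcal T,g)$. Here $\delta\in(0,1)$ is rational, and $g$ is piecewise constant with rational values on a uniform grid of $S_T$. It is required that some $c^*\in M(\mathcal T)$ satisfy
$$\|F(c^*)-g\|\le\delta,\qquad \|c^*-1\|_{L_2}\le\delta,\qquad \|c^*-1\|_{L_\infty}+\|F(c^*)\|\le\delta^\gamma. \tag{2.2}$$
Thus the right mesh is supplied, and the constant $1$ is a good first guess.

**Problem 2.1.** *Given an instance, find $c\in Z_{\delta^{-\gamma}}$ such that $\|F(c)-g\|\le\delta^{1-\gamma}$.*

A *method* is a possibly randomized algorithm whose running time, in the Turing model, is polynomial in $1/\delta$ and in the length of the input. It returns rational vertices and rational coefficients.

**Assumption 2.1.** *There are a constant $C_0$ and probability distributions $\mathcal D_n$ on functions $\{0,1\}^n\to\{0,1\}$ with two properties.*

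(i) *Every function in the support of $\mathcal D_n$ has a Boolean circuit of fan-in two and depth at most $C_0\log_2n$.*

(ii) *No randomized algorithm that queries the function and runs in time polynomial in $n$ distinguishes $\mathcal D_n$ from a uniformly random function with advantage at least $1/4$ for all large $n$.*

The advantage is the difference of the two acceptance probabilities. The *subexponential form* of the assumption requires (ii) for time $2^{n^\mu}$, with some $\mu\in(0,1)$. Naor and Reingold [14] constructed such distributions from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption.

**Theorem 2.1.** *There is $\gamma\in(0,1)$ with the following properties.*

(a) *Let Assumption 2.1 hold and let $\varepsilon>0$. Then no method solves Problem 2.1 with probability at least $1/2$ on all instances with sufficiently small $\delta$ and $|\mathcal T|\le\delta^{-\varepsilon}$.*

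(b) *If the assumption holds in the subexponential form, then the same is true for instances with $|\mathcal T|\le(\log_2(1/\delta))^K$, for some $K=K(C_0,\mu)$.*

## 3. Estimates for the Forward Problem

Let $\varphi(t)$ be the multiple of $t^8(1-t)^8$ on $[0,1]$ with integral one, extended by zero. For $0<\vartheta<1$ define the smoothed step $f_\vartheta(t)=\int_{-\infty}^{t/\vartheta}\varphi$.

**Lemma 3.1.** *The map $c\mapsto v_{f_\vartheta}$ is Lipschitz from $Z$ with the $L_2$ distance to $C([0,T];H^1(\mathbb R^2))$, with constant $C\vartheta^{-C}$. For rational $\vartheta$ and rationally described $c\in Z_N$, the function $v_{f_\vartheta}$ can be computed in this norm with error $\epsilon$ in time polynomial in $1/\vartheta$, $1/\epsilon$ and the length of the input.*

**Proof.** Apply the energy estimate to the time derivatives of (2.1), and use the equation to bound the Laplacian. This gives $\|\partial_t^jv\|_{H^2}\le C\vartheta^{-C}$ for $j\le4$ and $t\le T$. Hence $|u_{tt}|\le C\vartheta^{-C}$. For two coefficients,
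$$c_1(v_1-v_2)_{tt}-\Delta(v_1-v_2)=(c_2-c_1)u_{2,tt},$$
and the energy estimate proves the first assertion.

By the finite speed of propagation, (2.1) may be solved in a fixed square with zero boundary values. Use linear elements and the implicit Euler scheme for $(v,v_t)$, with step $\varkappa$ in space and time. The usual energy comparison with the Ritz projection of $v$ uses only the above bounds and $1/2\le c\le2$. It gives the error $C\vartheta^{-C}\varkappa$. All matrices and right hand sides are integrals of rational polynomials over rational polygons. So the scheme is a rational linear system of polynomial size, which is solved in polynomial time. $\square$

Let $k=\omega+i$ with $\omega>0$, and let $\widehat v(k)=\int e^{ikt}v\,dt$. Then $\widehat v_f=\widehat f\,w$, where $w\in H^2(\mathbb R^2)$ solves
$$(\Delta+k^2c)w=-k^2be^{ikz}. \tag{3.1}$$
In particular, $\widehat v_H=iw/k$. Multiplying $(\Delta+k^2c)E$ by $\overline{kE}$, integrating and taking the imaginary part, we obtain
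$$\|E\|_{L_2}\le2|k|^{-1}\|(\Delta+k^2c)E\|_{L_2},\qquad E\in H^2(\mathbb R^2). \tag{3.2}$$
For real $G$ on $\partial\Omega\times(0,\infty)$, the Plancherel theorem gives
$$\|G\|_{L_2(S_T)}^2\le C\int_0^\infty\|\widehat G(\omega+i)\|^2_{L_2(\partial\Omega)}\,d\omega. \tag{3.3}$$

**Lemma 3.2.** *Let $c\in Z$ and $\operatorname{supp}b\subset[1/4,3/4]\times[-\varrho,\varrho]$, where $\varrho\le1/4$.*

(a) *For $z\ge3/4$ and $s\ge0$ we have $w(z+s,\cdot)=\mathcal H_sw(z,\cdot)$, where $\mathcal H_s$ is a contraction of $L_2(\mathbb R)$ and*
$$\|\mathcal H_s\phi-e^{iks}\phi\|\le(2s/|k|)^{1/2}\|\phi'\|. \tag{3.4}$$
*The $L_2$ norm of $w$ on a side of $\Omega$ is at most twice its $L_2$ norm in the infinite strip of width $1/4$ adjoining that side from within.*

(b) $\|w\|_{L_2(\partial\Omega)}\le C\varrho^{1/2}\left(1+|k|^{-1}\varrho^{-2}\right)$.

(c) *Let $0<\vartheta<1$ and let $I_\vartheta$ be the $\vartheta$-neighborhood of the projection of $\operatorname{supp}b$ on the $z$-axis. Then*
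$$\int_0^{1/\vartheta}\|w\|_{L_2(\partial\Omega)}^2\frac{d\omega}{|k|^2}\le C\vartheta^{-1}|I_\vartheta|\,\|b\|_{L_2}^2.$$

**Proof.** (a) The Fourier transform in $y$ shows that $\mathcal H_s$ is the multiplier $\exp(is\sqrt{k^2-\xi^2})$, with the root in the first quadrant. Hence $|\sqrt{k^2-\xi^2}-k|\le\xi^2/|k|$. The two multipliers in (3.4) therefore differ by at most $\min(2,s\xi^2/|k|)$, which proves (3.4). The norm of $w$ on a vertical line does not increase as the line moves away from the support of $b$. Averaging over the strip gives the last assertion for the right side. The other sides are treated in the same way.

(b) Take a smooth compactly supported cutoff $\chi=\chi_1(z)\chi_2(y/\varrho)$ equal to one on $\operatorname{supp}b$. By (3.1),
$$(\Delta+k^2c)(w+\chi e^{ikz})=e^{ikz}(\Delta\chi+2ik\chi_z).$$
Now use (3.2) and (a).

(c) The time primitive of $v_{f_\vartheta}$ solves the wave equation with the source $-bf_\vartheta'(t-z)$, which vanishes for $t\notin I_\vartheta$. The energy estimate and the Cauchy–Schwarz inequality give, for all $t$,
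$$\|v_{f_\vartheta}(t)\|_{L_2}\le C\int\|bf'_\vartheta(t'-z)\|_{L_2}\,dt'\le C|I_\vartheta|^{1/2}\|b\|_{L_2}\vartheta^{-1/2}.$$
Also, $|\widehat f_\vartheta(k)|\ge e^{-1}|k|^{-1}\cos1$ for $\omega\le1/\vartheta$. The Plancherel theorem and (a) complete the proof. $\square$

For such coefficients, (b) with $\varrho=1/4$ and (3.3) imply
$$\|F(c)-v_{f_\vartheta}|_{S_T}\|\le C\|H-f_\vartheta\|_{L_2(\mathbb R)}\le C\vartheta^{1/2}. \tag{3.5}$$

## 4. Thin Screens in a Finite Element Space

### 4.1. Screens and their meshes

Let $d$ be an integer power of two. Denote by $\mathcal V_d$ the space of real, continuous, compactly supported functions that are polynomials of degree at most two on each interval $[jd,(j+1)d]$.

**Lemma 4.1.** *Let $V\in\mathcal V_d$ be supported in an interval $I$ with endpoints in $d\mathbb Z$. There is a continuous function $\beta(s,x)$, supported in $[0,2d]\times I$, such that*
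$$\tfrac12\int\beta(s,x)\,ds=V(x),\qquad d|\beta|+d^2|\nabla\beta|\le C\|V\|_{L_\infty}.$$
*It is affine on the triangles into which both diagonals cut the squares of the grid $d\mathbb Z^2$.*

**Proof.** By scaling, let $d=1$. The pyramids
$$\big(1-\max(|s-1|,|x-j|)\big)_+,\qquad \big(1-2\max(|s-\tfrac12|,|x-j-\tfrac12|)\big)_+$$
are affine on these triangles. Their integrals in $s$ are $(1-(x-j)^2)_+$ and $2((x-j)(j+1-x))_+$. Use the first family to match $V$ at the integers, and then the second to match it at the midpoints. $\square$

Introduce parameters $m,A,Q,h$ such that $A$ and $h$ are powers of two and
$$1\le m\le A\le Q,\qquad A\ge16,\qquad h\le Q^{-4}.$$
Let $L$ be the power of four with $1/8<(m+1)L\le1/2$. Put
$$z_l=\tfrac14+lL,\qquad \tau=h^2/L,\qquad \zeta_*=(1-z_m)/L\le Cm.$$

A *screen* is a sum of at most $A$ functions from spaces $\mathcal V_d$ with $1/A\le d\le2A$, each supported in $[-4A,4A]$ and bounded by $A^3$. Given screens $V_0,\dots,V_m$, apply Lemma 4.1 to the summands of $V_l$ and add the results to obtain $\beta_l$. Define
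$$c(z,y)=1+\frac hL\sum_{l=0}^m\beta_l\Big(\frac{z-z_l}h,\frac yh\Big). \tag{4.1}$$
The $l$-th term is supported in the slab $z_l\le z\le z_l+4Ah$ and in $|y|\le4Ah$. The slabs do not overlap, and
$$\|\beta_l\|_{W^{1,\infty}}\le A^C,\qquad \|b\|_{L_\infty}\le A^Ch,\qquad \|b\|_{L_2}\le A^C\tau. \tag{4.2}$$
We always take $h$ so small that $c\in Z$.

Suppose that (4.1) uses $n$ grid squares. They are dyadic subsquares of $\Omega$, and the four triangles of each occur in the bisection tree at depth at most $C\log(1/h)$. Repeatedly mark the proper ancestors of these triangles, bisect them and restore conformity. By [6, Theorem 2.4], the number of triangles created is at most a constant times the total number marked. The initial labeling is admissible, since its refinement edges lie on $\partial\Omega$. We obtain a mesh, depending only on the squares, such that
$$c\in M(\mathcal T),\qquad |\mathcal T|\le Cn\log(1/h). \tag{4.3}$$

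### 4.2. The transmitted wave

In the rest of this section and in section 5, $\|\cdot\|$ is the norm of $L_2(\mathbb R)$ in the variable $x=y/h$. For the scaled frequency $\kappa=\omega\tau$ define
$$X_V=e^{i\kappa V(x)},\qquad D^\zeta=\exp\Big(\frac{i\zeta}{2\kappa}\partial_x^2\Big),\qquad D=D^1,$$
$$\mathcal U=D^{\zeta_*}X_{V_m}DX_{V_{m-1}}\cdots DX_{V_0}.$$
These operators are unitary in $L_2$. Since the screens have compact supports and $D^\zeta1=1$, they are also isometries of the affine space $1+L_2$. Let $\Gamma$ be the side $z=1$ of $\Omega$.

**Theorem 4.1.** *For the coefficient (4.1) and $1/Q\le\kappa\le Q$,*
$$\big\|w-1_\Gamma\,e^{ik}(\mathcal U1-1)(y/h)\big\|_{L_2(\partial\Omega)}\le Q^Ch^{1/2+1/16}. \tag{4.4}$$

**Proof.** We write $\lesssim$ for inequalities up to a factor $Q^C$. Thus $h^{-2}\lesssim\omega\lesssim h^{-2}$ and $1/L\lesssim1$.

Put $\varsigma=h^{5/8}$. A superscript $\varsigma$ denotes mollification in $x$ at this scale. Let $\zeta=(z-1/4)/L$ and $W=\omega Lb^\varsigma/2$. Define $\Psi=1+\Phi$ by
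$$\Psi_\zeta=\frac i{2\kappa}\Psi_{xx}+iW\Psi,\qquad \Psi=1\ \text{ for }\zeta\le0. \tag{4.5}$$
The real potential $W$ vanishes outside the slabs, whose total length is $\lesssim h$. Its integral in $\zeta$ across the $l$-th slab is $\kappa V_l^\varsigma$. In both $L_2$ and $L_\infty$ with respect to $x$,
$$\|\partial_x^jW\|\lesssim h^{-1}\varsigma^{-(j-1)_+}\quad(0\le j\le4),\qquad \|W_\zeta\|\lesssim h^{-2}.$$

The evolution (4.5) is unitary. The function $\partial_x^j\Phi$ satisfies it with the source
$$i\partial_x^jW+i\sum_{n=1}^j\binom jn\partial_x^nW\,\partial_x^{j-n}\Phi,$$
and $x\Phi$ satisfies it with the source $ixW-i\Phi_x/\kappa$. Duhamel's formula and induction give
$$\|\partial_x^j\Phi\|\lesssim\varsigma^{-(j-1)_+}\quad(0\le j\le4),\qquad \|x\Phi\|\lesssim1+|\zeta|. \tag{4.6}$$

In the original variables, (4.5) reads $2i\omega\Psi_z+\Psi_{yy}+\omega^2b^\varsigma\Psi=0$. Hence
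$$(\Delta+k^2c)(e^{ikz}\Psi)=e^{ikz}\big[\Psi_{zz}-2\Psi_z+(k^2-\omega^2)b\Psi+\omega^2(b-b^\varsigma)\Psi\big].$$
Outside the slabs the norm of the bracket is $\lesssim\varsigma^{-3}=h^{-15/8}$. Inside them,
$$\|\Psi_\zeta\|\lesssim h^{-1},\qquad \|\partial_x^2\Psi_\zeta\|\lesssim\varsigma^{-3}+h^{-1}\varsigma^{-1}.$$
Differentiating (4.5), we get $\|\Psi_{\zeta\zeta}\|\lesssim h^{-2}$ there. The last two terms of the bracket have norms $\lesssim h^{-1}$ and $\lesssim h^{-3}\varsigma=h^{-19/8}$. Integration over the slabs gains the factor $h^{1/2}$, and $dy=h\,dx$ gives another such factor. Since $|e^{ikz}|=e^{-z}$, (3.2) implies
$$\|E\|_{L_2(\mathbb R^2)}\lesssim h^2h^{1/2}h^{-15/8}=h^{1/2+1/8},\qquad E=w-e^{ikz}\Phi. \tag{4.7}$$

We pass to traces. The function $\Phi$ vanishes for $z\le1/4$. By (4.6), the norm of $e^{ikz}\Phi$ in $\{|y|>1/4\}$ is $\lesssim h^{3/2}$. So Lemma 3.2(a) proves (4.4) on $\partial\Omega\setminus\Gamma$.

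By (4.7) there is $z'\in(1-h^{1/8},1)$ with $\|E(z',\cdot)\|_{L_2(dy)}\lesssim h^{1/2+1/16}$. Apply $\mathcal H_{1-z'}$ and use (3.4) with $\|\Phi_y\|_{L_2(dy)}\lesssim h^{-1/2}$. Also use $\|D^s\Phi-\Phi\|\le(s/\kappa)^{1/2}\|\Phi_x\|$. This yields
$$\|w(1,\cdot)-e^{ik}\Phi|_{z=1}\|_{L_2(dy)}\lesssim h^{1/2+1/16}.$$

It remains to compare $\Psi|_{z=1}$ with $\mathcal U1$. By Duhamel's formula and (4.6), dropping $\Psi_{xx}$ within a slab causes an error $\lesssim h/\varsigma$. So does inserting free propagation over the length of that slab. Replacing $V_l^\varsigma$ with $V_l$ causes an error $\lesssim\varsigma$. The subsequent factors are isometries, so these errors add up to $\|\Psi|_{z=1}-\mathcal U1\|\lesssim h^{3/8}$. $\square$

## 5. Computing with Screens

### 5.1. Gates, lenses and the aperture

Let $\hat x$ be multiplication by $x$, let $\hat p=-i\kappa^{-1}\partial_x$, and put $P_V=e^{i\kappa V(\hat p)}$. A *gate* is an operator $X_V$ or $P_V$, where
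$$V\in\mathcal V_d,\quad 1/A\le d\le1/2,\quad \operatorname{supp}V\subset[-B,B],\quad |V|+|V'|\le B.$$
Here $B$ is an absolute constant, fixed in subsection 5.2, and $A\ge B$. A *circuit* $\mathcal C$ is a product of gates.

Put $\Lambda_\infty=-x^2/2$ and $\mathcal R=X_{\Lambda_\infty}DX_{\Lambda_\infty}$. The kernel of $D$ is $(\kappa/2\pi i)^{1/2}e^{i\kappa(x-x')^2/2}$. Hence $\mathcal R$ is $e^{-i\pi/4}$ times the unitary Fourier transform with the phase $-\kappa xx'$. Therefore
$$\mathcal R^8=I,\qquad X_V=\mathcal R^8X_V,\qquad P_V=\mathcal R^7X_V\mathcal R.$$
So a circuit with $(m-1)/8$ gates can be written as
$$\mathcal C=X_{n_m\Lambda_\infty+Y_m}D\cdots DX_{n_1\Lambda_\infty+Y_1}. \tag{5.1}$$
Here $n_1=n_m=1$, the other $n_l$ equal $2$, and each $Y_l$ is zero or the potential of a gate.

Let $\Lambda\in\mathcal V_A$ equal $\Lambda_\infty$ on $[-A,A]$, vanish outside $[-2A,2A]$, and be affine on the two remaining intervals. For $1\le l\le m$ set
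$$V_l=n_l\Lambda+Y_l,\qquad V_l^0=n_l\Lambda.$$
Let $V_0=V_0^0$ be the sum of the tent functions with slopes $\pm8A$ over the intervals $[-4A,0]$ and $[2^j,2^{j+1}]$, $1\le2^j\le2A$. This first screen passes the beam $\psi=1_{[0,1]}$ and deflects the surrounding part of the wave.

The screens $V_l$ define a coefficient $c$ and an operator $\mathcal U$ as in section 4. The screens $V_l^0$ define a reference coefficient $c^0$ and an operator $\mathcal U^0$, which do not depend on the gates.

**Lemma 5.1.** *For every circuit,*
$$\int_0^\infty\|\mathcal U1-\mathcal U^01-D^{\zeta_*}(\mathcal C-I)D\psi\|^2\frac{d\kappa}{\kappa^2}\le Cm^5A^{-1/14}. \tag{5.2}$$

**Proof.** Write $X_{V_0}1=\psi+\phi$. The function $\phi$ is the sum of the indicators of the two half-lines $|x|\ge4A$ and of $O(\log A)$ unimodular multiples of functions $e^{\pm8i\kappa Ax}1_I$, where $I\subset[-4A,4A]$ is an interval.

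The elementary bound for Fresnel integrals gives, for an interval or a half-line $I$ and $d=\operatorname{dist}(x,I)$,
$$|D^l1_I(x)|\le C\min\big(1,(l/\kappa)^{1/2}d^{-1}\big)\le C(l/\kappa d^2)^{1/3}.$$
Multiplying $1_I$ by $e^{\pm8i\kappa Ax}$ translates $|D^l1_I|$ by $\pm8Al$. Thus $d\ge2A$ for every term when $|x|\le2A$ and $l\ge1$. Hence
$$\eta:=\max_{1\le l\le m}\|D^l\phi\|_{L_2(-2A,2A)}\le C(m/\kappa)^{1/3}A^{-1/7}.$$
Put $\mathcal W_l=X_{V_l}D\cdots X_{V_1}D$ and define $\mathcal W_l^0$ similarly. Removing the screens one at a time, we get
$$\|\mathcal W_l\phi-D^l\phi\|\le2l\eta,\qquad \|\mathcal W_l^0\phi-D^l\phi\|\le2l\eta. \tag{5.3}$$

Next consider the beam. Replace $\psi$ with a trapezoid $\widetilde\psi$ whose ramps have length $A^{-1/2}$. Then $\|\psi-\widetilde\psi\|\le CA^{-1/4}$ and $\|\hat p\widetilde\psi\|\le CA^{1/4}/\kappa$. Consider the quantity $\mathcal N(\chi)=\|\hat x\chi\|+\|\hat p\chi\|$. It is preserved by $\mathcal R$, is at most doubled by $D$ or $X_{\Lambda_\infty}$, and is increased by at most $B\|\chi\|$ by $X_{Y_l}$. So $\mathcal N\le C(m+A^{1/4}/\kappa)$ at every stage when (5.1) is applied to $D\widetilde\psi$. Replacing $\Lambda_\infty$ with $\Lambda$ in one factor costs at most $2\mathcal N/A$. Consequently
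$$\|\mathcal W_m\psi-\mathcal CD\psi\|+\|\mathcal W_m^0\psi-D\psi\|\le Cm^2(1+1/\kappa)A^{-1/4}.$$
Together with (5.3), this bounds the norm in (5.2) by $Cm^2(1+1/\kappa)A^{-1/7}$. Hence the range $\kappa\ge A^{-1/14}$ contributes at most $Cm^4A^{-1/14}$.

For smaller $\kappa$, note that $|e^{i\kappa V_l}-e^{i\kappa V_l^0}|\le B\kappa\,1_{[-B,B]}$. By (5.3), the reference wave arriving at the $l$-th screen has norm at most $1+2m\eta$ on $[-B,B]$. Thus
$$\|\mathcal U1-\mathcal U^01\|\le Cm\kappa(1+m\eta).$$
Also, $\|(\mathcal C-I)D\psi\|\le Cm\kappa$. So the range $\kappa\le A^{-1/14}$ contributes at most $Cm^5A^{-1/14}$. $\square$

### 5.2. Branching programs

A *program* of length $\ell$ on the bits $d_1,\dots,d_r$ is a list of $\ell$ instructions $(j,\sigma_0,\sigma_1)$, where $1\le j\le r$ and $\sigma_0,\sigma_1$ are permutations of $\{0,\dots,4\}$. An instruction replaces the register $q$ with $\sigma_{d_j}(q)$. The program *computes* $a:\{0,1\}^r\to\{0,1\}$ if, starting from $q=0$, it ends with $q=2a(d_1,\dots,d_r)$. By Barrington's theorem [1], a function with a Boolean circuit of fan-in two and depth $n$ has a program of length at most $4^n$.

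Put $R=2^r$ and assume that $r$ is large. We identify $a$ with its table $(a_0,\dots,a_{R-1})$. We also identify it with the step function whose value at $x\in[0,1)$ is $a$ evaluated on the first $r$ binary digits of $x$, and which vanishes elsewhere. Let $\nu\in[1/A,1/R]$ be a power of two.

**Lemma 5.2.** *Let $1\le\ell\le R$ and $m=320r\ell+1$. For every $a$ there is a circuit with $40r\ell$ gates such that, for all $\kappa>0$,*
$$\|D^{\zeta_*}(\mathcal C-I)D\psi-(e^{i\kappa\nu}-1)a\|\le R^C\min(1,\kappa\nu)\big(\kappa^{-1/12}+\nu^{1/2}\big). \tag{5.4}$$
*Its potentials are explicit, belong to $\mathcal V_\nu$ and do not depend on $\kappa$. If $a$ has a program of length at most $\ell$, then all potentials can be taken in $\mathcal V_{1/2}$.*

**Proof.** We may pad a circuit with gates having $V=0$. The Fourier transform of $a$ is bounded by $CR/|\xi|$. Therefore
$$\|D^\zeta a-a\|\le\min\big(2,CR(\zeta/\kappa)^{1/4}\big)\le R^C\kappa^{-1/12},\qquad 0\le\zeta\le\zeta_*+1. \tag{5.5}$$
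The same holds for $\psi$ and $\psi-a$.

For the first assertion take the single gate $X_{\nu\widetilde a}$, where $\widetilde a$ is the piecewise linear interpolant of $a$ on $\nu\mathbb Z$. It differs from $a$ on a set of measure at most $CR\nu$, and (5.4) follows from (5.5). We now prove the second assertion.

*Step 1. Maps of the phase plane.* Associate with $X_V$ and $P_V$ the maps
$$(x,p)\mapsto(x,p+V'(x)),\qquad (x,p)\mapsto(x-V'(p),p).$$
All orbits below stay in $(-250,250)^2$. We prescribe $V'$ on $[-300,300]$ and let $V$ go linearly to zero on the two adjacent unit intervals. Only finitely many potentials occur, apart from the factor $\nu$ in Step 4. This fixes $B$.

The dilation $(x,p)\mapsto(2x,p/2)$ is a product of four shears:
$$(x,p)\to(x,p+x)\to(2x+p,p+x)\to(2x+p,p/2)\to(2x,p/2).$$
Call $(j/2,(j+1)/2)\times(n/2,(n+1)/2)$ the *cell* $(j,n)$. Any injective map $(j,n)\mapsto(j',n')$ between subsets of $\{0,\dots,19\}^2$ is realized by four gates that translate cells:
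$$(j,n)\to(j+20n,\,n)\to(j+20n,\,n'+20j')\to(j',\,n'+20j')\to(j',n').$$
Indeed, at each arrow one index changes by an amount determined by the other index. So $V'$ can be taken constant on the intervals of the grid $\frac12\mathbb Z$.

*Step 2. Executing the program.* Consider points $(x,q+\xi)$ with $x,\xi\in(0,1)$ and $q\in\{0,\dots,4\}$. For $\sigma=(\sigma_0,\sigma_1)$, move the cells by the injective map
$$(d,\,2q+e)\mapsto(0,\,4\sigma_d(q)+2d+e),\qquad d,e\in\{0,1\},$$
and then dilate. These eight gates give
$$S_\sigma(x,q+\xi)=\Big(2x-d,\ \sigma_d(q)+\frac{d+\xi}2\Big),\qquad d=\lfloor2x\rfloor.$$
Let $S$ be this map for $\sigma_0=\sigma_1=\mathrm{id}$. A gate is inverted by changing the sign of $V$. The map $S^{-j}S_\sigma S^{j-1}$ restores $x$ and $\xi$ and executes the instruction $(j,\sigma_0,\sigma_1)$ on the digits of $x$.

Let $U$ consist of a gate that adds $1/3$ to $p$, followed by these gates for all instructions. It has at most $16r\ell+1$ gates. For $x_0\in(0,1)\setminus R^{-1}\mathbb Z$, its phase plane map is
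$$(x_0,0)\mapsto(x_0,\,2a(x_0)+1/3). \tag{5.6}$$

Suppose that $\operatorname{dist}(x_0,R^{-1}\mathbb Z)\ge\rho$, where $\rho\le1/(6R)$. Whenever cells are moved, we have $x\equiv2^nx_0$ and $p\in2^{-n}(\mathbb Z+1/3)$ modulo $1/2$, for some $0\le n<r$. So both coordinates are at distance at least $\rho$ from $\frac12\mathbb Z$. Thus the potential of every gate is a single polynomial within distance $\rho$ of the orbit. The derivative of every partial product is $\operatorname{diag}(2^n,2^{-n})$, $0\le n\le r$, times at most four fixed shears. Its norm is therefore at most $CR$.

*Step 3. Waves follow the orbits.* Put $\psi_1=a$ and $\psi_0=\psi-a$. For $e\in\{0,1\}$ let $\Pi_e$ be the spectral projection of $\hat p$ onto the complement of $[2e,2e+1]$. We claim that
$$\|\Pi_eU\psi_e\|\le R^C\kappa^{-1/12}. \tag{5.7}$$
Set $\rho=\kappa^{-1/6}$. If $\rho>1/(6R)$, then (5.7) is trivial. Otherwise take the partition of unity by hat functions with nodes in $\kappa^{-1/2}\mathbb Z$. Keep the hats whose centers lie in $\{\psi_e=1\}$ at distance at least $\rho$ from $R^{-1}\mathbb Z$. There are at most $\kappa^{1/2}$ of them, and their sum differs from $\psi_e$ by at most $C(R\rho)^{1/2}$ in norm.

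Let $\chi$ be such a hat, with center $x_0$. Then
$$\|(\hat x-x_0)\chi\|+\|\hat p\chi\|\le C\kappa^{-3/4}.$$
Replace each potential with the polynomial that it equals near the orbit of $(x_0,0)$. Let $\chi_n$ be the wave after $n$ modified gates, and let $(x_n,p_n)$ be the corresponding point of the orbit. For quadratic $V$ the identities
$$X_V^*\hat pX_V=\hat p+V'(\hat x),\qquad P_V^*\hat xP_V=\hat x-V'(\hat p)$$
are affine in $(\hat x,\hat p)$. Hence Step 2 gives
$$\|(\hat x-x_n)\chi_n\|+\|(\hat p-p_n)\chi_n\|\le CR\kappa^{-3/4}.$$
By Chebyshev's inequality, the next true gate and its modification differ on $\chi_n$ by at most $CR\rho^{-1}\kappa^{-3/4}$. By (5.6), the same bound holds for $\Pi_e$ applied to the last $\chi_n$. Thus $\|\Pi_eU\chi\|\le CmR\rho^{-1}\kappa^{-3/4}$. Summing over the hats proves (5.7).

*Step 4. Undoing the computation.* Take a fixed piecewise linear $V_*\in\mathcal V_{1/2}$ with $0\le V_*\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. Put
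$$\mathcal C=U^{-1}P_{\nu V_*}U.$$
This circuit has at most $32r\ell+3$ gates, and
$$(\mathcal C-I)D\psi-(e^{i\kappa\nu}-1)Da=U^{-1}(P_{\nu V_*}-I)UD\psi_0+U^{-1}(P_{\nu V_*}-e^{i\kappa\nu})UD\psi_1.$$
The two terms have norms at most $\min(2,\kappa\nu)\|\Pi_eUD\psi_e\|$, $e=0,1$. Now (5.5) and (5.7) imply (5.4). $\square$

## 6. Truth Tables as Boundary Data

For $\theta>0$ define
$$G_a=-a(y/h)\,1_{[1,1+\theta]}(t)\ \text{ on }\Gamma,\qquad G_a=0\ \text{ on }\partial\Omega\setminus\Gamma.$$
This is the change in a step wave whose front is delayed by $\theta$ exactly where $a=1$.

**Theorem 6.1.** *There is a constant $C_*$ with the following property. Let $r$ be large, $R=2^r$ and $1\le\ell\le R$. In time polynomial in $R$ one can compute powers of two $h,\theta,\delta\in[R^{-C_*},R^{-1}]$ with $(h\theta)^{1/2}=R\delta$, a mesh $\mathcal T$ with $|\mathcal T|\le Cr^2\ell$, and a coefficient $c^0\in M(\mathcal T)$, such that the following holds.*

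(a) *If $a$ has a program of length at most $\ell$, then some $c_a\in M(\mathcal T)$ satisfies*
$$\|F(c_a)-F(c^0)-G_a\|\le\delta/2, \tag{6.1}$$
$$\|c_a-1\|_{L_2}\le\delta,\qquad \|c_a-1\|_{L_\infty}+\|F(c_a)\|\le1/R. \tag{6.2}$$

(b) *For every $a$, a coefficient satisfying (6.1) and (6.2) on a mesh with at most $R^{C_*}$ triangles can be computed from the table of $a$ in time polynomial in $R$.*

**Proof.** Take a circuit from Lemma 5.2. Let $c_a$ and $c^0$ be the coefficients of subsection 5.1, and let $w_a$ and $w^0$ solve (3.1) for them. Put $\theta=\nu\tau$. By (3.3), the square of the left side of (6.1) is at most
$$C\int_0^\infty\big\|w_a-w^0-1_\Gamma\,e^{ik}(e^{ik\theta}-1)a(y/h)\big\|_{L_2(\partial\Omega)}^2\frac{d\omega}{|k|^2}. \tag{6.3}$$
We split the integral according to the value of $\kappa=\omega\tau$.

For $\kappa\le1/Q$, use Lemma 3.2(c) with $\vartheta=Q\tau\le h$. Here $|I_\vartheta|\le CmAh$. By (4.2), the functions $w_a$ and $w^0$ contribute at most $A^Ch\tau/Q$.

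For $\kappa\ge Q$, use Lemma 3.2(b) with $\varrho=4Ah$. Here $|k|\varrho^2\ge1$, so these functions contribute at most $CAh\tau/Q$. In both ranges the term containing $a$ contributes at most $Ch\tau/Q$, because $|e^{ik\theta}-1|\le\min(2,|k|\theta)$.

For $1/Q\le\kappa\le Q$, apply Theorem 4.1 to both coefficients, and then Lemmas 5.1 and 5.2. Note that $|e^{ik\theta}-e^{i\kappa\nu}|\le\theta$, that $|k|^{-2}d\omega\le\tau\kappa^{-2}d\kappa$, and that
$$\int_0^\infty\min(1,\kappa\nu)^2(\kappa^{-1/6}+\nu)\frac{d\kappa}{\kappa^2}\le C\nu^{7/6}.$$
Altogether, (6.3) is at most
$$h\tau\big(R^C\nu^{7/6}+R^CA^{-1/14}+A^CQ^{-1}+Q^Ch^{1/8}\big). \tag{6.4}$$

Set $\nu=R^{-K_1}$, $A=R^{K_2}$, $Q=R^{K_3}$ and $h=R^{-K_4}$. Choose the even integers $K_1,K_2,K_3,K_4$ successively, each large compared with the previous ones. Then all earlier restrictions on the parameters hold, and each term in the parentheses in (6.4) is at most $\nu/(16R^2)$. Since $\delta^2=h\tau\nu/R^2$, we obtain (6.1).

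The same splitting gives $\|F(c_a)\|^2\le Q^Ch\tau$. By (4.2), we also have $\|c_a-1\|_{L_\infty}\le A^Ch$ and $\|c_a-1\|_{L_2}/\delta\le A^Ch^{1/2}$. So (6.2) holds if $K_4$ is large enough.

It remains to count the elements. The screen $V_0$ uses $O(\log A)$ squares. Each lens uses $O(1)$ squares of side $Ah$. In case (a), each gate uses $O(1)$ squares of side $h/2$. Include these last squares at every $z_l$, whether or not a gate is placed there. The resulting mesh does not depend on $a$, and by (4.3),
$$|\mathcal T|\le C(m+\log A)\log(1/h)\le Cr^2\ell.$$
In case (b), the explicit gate $X_{\nu\widetilde a}$ requires $O(1/\nu)$ further squares. $\square$

## 7. Lower Bounds for the Adaptivity

### 7.1. Proof of Theorem 2.1

We use the objects of Theorem 6.1 and put $\gamma=1/(2C_*)$. Then $\delta^{-\gamma}\le R^{1/2}$.

*Step 1. From tables to data.* By (3.5) and Lemma 3.1, given any table $a$, we can compute in time polynomial in $R$ a piecewise constant function $g_a$ with
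$$\|g_a-F(c^0)-G_a\|\le\delta/2.$$
No program for $a$ is needed for this. If $a$ does have a program of length at most $\ell$, then $(\delta,\mathcal T,g_a)$ is an instance, with $c^*=c_a$.

*Step 2. From coefficients to tables.* For $0\le j<R$ put $I_j=[jh/R,(j+1)h/R]$ and
$$\lambda_j(G)=-\frac R{h\theta}\int_{I_j}\int G(1,y,t)\,\varphi\Big(\frac{t-1}\theta\Big)\,dt\,dy.$$
Equip $\mathbb R^R$ with the norm $|\lambda|^2=R^{-1}\sum\lambda_j^2$. Then $\lambda(G_a)=a$. By the Cauchy–Schwarz inequality, $|\lambda(G)|\le C\|G\|/(R\delta)$.

Define $\Theta(c)=\lambda(F(c)-F(c^0))$. Since $\varphi(1-t)=\varphi(t)$, the number $-\lambda_j(F(c))$ is the mean of $v_{f_\theta}(1,y,1+\theta)$ over $y\in I_j$. By Lemma 3.1 and the trace theorem, $\Theta$ is computable to any fixed accuracy in time polynomial in $R$ and the length of the description of $c$. Moreover,
$$|\Theta(c_1)-\Theta(c_2)|\le R^C\|c_1-c_2\|_{L_2},\qquad c_1,c_2\in Z. \tag{7.1}$$
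If $c$ solves Problem 2.1 for $g_a$, then $|\Theta(c)-a|\le C\delta^{-\gamma}/R\le CR^{-1/2}$. So, for large $R$,
$$c\in Z_{\sqrt R},\qquad |\Theta(c)-a|\le1/100. \tag{7.2}$$

*Step 3. Small meshes explain few tables.* Let $c\in Z_N$ and $0<\rho<1/2$. Its triangles with inradius less than $\rho$ have total area at most $CN\rho$. On each of the other triangles, the coefficients of the affine function $c$ are bounded by $C/\rho$. Record these coefficients and the vertices, rounded to multiples of $\rho^2$.

There are at most $(C/\rho)^{CN}$ records. Two coefficients with the same record differ by at most $C\rho^2$ outside a set of area $CN\rho$, and hence by at most $C(N\rho)^{1/2}$ in $L_2$. Take $N=\sqrt R$ and let $\rho$ be a sufficiently high negative power of $R$. By (7.1), the set $\Theta(Z_{\sqrt R})$ is covered by $\exp(C\sqrt R\log R)$ balls of radius $1/100$.

Two tables in a ball of radius $4/100$ differ in fewer than $R/8$ places. By Hoeffding's inequality, such a ball contains at most the fraction $e^{-R/4}$ of all tables. Thus, for a uniformly random table $a$,
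$$\Pr\big\{\exists c\in Z_{\sqrt R}:\ |\Theta(c)-a|\le3/100\big\}\le\exp\big(C\sqrt R\log R-R/4\big)\to0. \tag{7.3}$$

*Step 4. The distinguisher.* Suppose that a method as in (a) exists. We may assume that $\varepsilon\le1$. Given $n$, put $\ell=\lceil n^{2C_0}\rceil$ and $r=\lceil K\log_2n\rceil$ with a constant $K>2C_0/\varepsilon$. For large $n$ we have $r\le n$, $\ell\le R$ and
$$|\mathcal T|\le Cr^2\ell\le R^\varepsilon\le\delta^{-\varepsilon}.$$

Given access to a function of $n$ bits, set its last $n-r$ arguments to zero and read the resulting table $a$. Run the method on $(\delta,\mathcal T,g_a)$, and stop it if it exceeds its time bound. Reject unless it returns an element $c$ of $Z_{\sqrt R}$. Otherwise compute $|\Theta(c)-a|$ with error at most $1/100$, and accept if the result is at most $2/100$. All of this takes time $R^{O(1)}$, which is polynomial in $n$.

If the function is drawn from $\mathcal D_n$, then $a$ has a program of length at most $\ell$ by Barrington's theorem. By Step 1 and (7.2), we accept with probability at least $1/2$. If the function is uniformly random, then the probability of acceptance tends to zero by (7.3). This contradicts Assumption 2.1 and proves (a).

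For (b), take $r=\lfloor n^{\mu/2}\rfloor$ instead. For large $n$ the running time $2^{O(r)}$ is less than $2^{n^\mu}$. Also,
$$|\mathcal T|\le Cr^2\ell\le r^K\le(\log_2(1/\delta))^K,\qquad K=3+4C_0/\mu.$$
The rest of the argument is unchanged. $\square$

### 7.2. Convergence rates and relaxation

For $s>0$ let $\mathcal A^s$ be the set of $c^*\in Z$ with the following property. For every integer $N\ge4$ there are a mesh $\mathcal T_N$ with at most $N$ triangles and $c_N\in M(\mathcal T_N)$ such that
$$\|c_N-c^*\|_{L_\infty}+\|F(c_N)-F(c^*)\|\le N^{-s}.$$
For $c^*\in\mathcal A^s$ and data with error $\delta$, the residual $2\delta$ is attainable with $O(\delta^{-1/s})$ triangles. Call a method *rate optimal* on $\mathcal A^s$ if, given such data and $\delta$, it attains the residual $O(\delta)$ with $O(\delta^{-1/s})$ triangles. We require this with probability at least $1/2$ and with constants uniform over the class.

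**Corollary 7.1.** *Under Assumption 2.1, no method is rate optimal on $\mathcal A^s$ for any $s>1/\gamma$.*

**Proof.** Consider an instance with $|\mathcal T|\le\delta^{-\gamma/s}$. Take $c_N=c^*$ for $N\ge\delta^{-\gamma/s}$ and $c_N=1$ otherwise. By (2.2), $c^*\in\mathcal A^s$. Since $1/s<\gamma$, a rate optimal method would solve Problem 2.1 for small $\delta$. $\square$

Now consider the Tikhonov functional with the first guess $1$,
$$J_\alpha(c)=\tfrac12\|F(c)-g\|^2+\tfrac\alpha2\|c-1\|_{L_2}^2,\qquad 0<\alpha=\alpha(\delta)\le1.$$
By (2.2), $J_\alpha(c^*)\le\delta^2$. Hence every minimizer $c_\alpha$ of $J_\alpha$ on $M(\mathcal T)$ satisfies $J_\alpha(c_\alpha)\le\delta^2$.

**Corollary 7.2.** *Let Assumption 2.1 hold and let $\varepsilon,K>0$. No algorithm does the following on all instances with sufficiently small $\delta$ and $|\mathcal T|\le\delta^{-\varepsilon}$. Starting from $c_0=1$, it computes $c_n\in Z_{\delta^{-\gamma}}$ in time polynomial in $n$, $1/\delta$ and the length of the input, so that*
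$$\|c_{n+1}-c_\alpha\|_{L_2}\le(1-\delta^K)\|c_n-c_\alpha\|_{L_2},\qquad n\ge0,$$
*for some $c_\alpha\in Z$ with $J_\alpha(c_\alpha)\le\delta^2$.*

**Proof.** Apply such an algorithm to the instances $(\delta,\mathcal T,g_a)$. Since $\|F(c_\alpha)-g_a\|\le\sqrt2\,\delta$, we have $|\Theta(c_\alpha)-a|\le C/R$. After $n=\lceil K'\delta^{-K}\ln(1/\delta)\rceil$ steps,
$$\|c_n-c_\alpha\|_{L_2}\le\delta^{K'}\le R^{-K'}.$$
For a large constant $K'$, (7.1) shows that $c_n$ satisfies (7.2). Step 4 of subsection 7.1 used nothing else about the output. $\square$

### 7.3. The scope of the results

Corollary 7.2 does not contradict [4]. In that paper the source is smoothed, the ambient finite element space is fixed, and $\delta$ is small in terms of constants that depend on both. Here the incident wave is a step, and the mesh and the exact coefficient vary with $\delta$. Nothing is asserted about one fixed coefficient as $\delta\to0$.

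The error in the data is an arbitrary element of a ball in $L_2$, as in the deterministic theory of regularization [16]. It is used to hide weak echoes from the screens. Exact data and random noise are not covered, and neither are smooth pulses, point sources or three dimensional media. The exponent $\gamma$ is small, and we have not tried to optimize it.

Finally, all the coefficients constructed here are close to a constant, and by Theorem 6.1(b) their data are easy to fit with a larger power of $1/\delta$ elements. What Assumption 2.1 rules out is fitting them efficiently with nearly as few elements as possible.
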